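\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\setlist{leftmargin=*,itemsep=1pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\df}{\stackrel{def}{=}}
\DeclareMathOperator{\rank}{rank}

\title{Incomplete Transport with Lipschitz Generators:\\ Rectifiability and a Latent Dimension Threshold}
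\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{incomplete transport}, a generator $T$ must satisfy $T\sharp\bP\le w\bQ$ for a weight $w\ge1$. We study which targets $\bQ$ admit a Lipschitz $T$ when $\bP$ is uniform on $[0,1]^D$. First, we prove a rank theorem in measure. If a map of Sobolev class $W^{1,r+1}$, on a Euclidean domain or an infinite-dimensional Gaussian space, has rank at most $r$ almost everywhere, then it sends almost all points of rank $r$ into one countably $r$-rectifiable set. The exponent $r+1$ is sharp for $r\ge1$. Hence a target of non-integer exact dimension admits no Lipschitz generator, whatever $w$ and $D$ are. For $D$ at least the data dimension, we characterize feasibility at some weight for planar targets and for targets that vanish on Lipschitz hypersurfaces. Second, we construct exact Lipschitz generators for targets with singular parts. Suppose that $\bQ$ dominates a positive multiple of Lebesgue measure on $[0,1]^d$, $d\ge2$, and gives mass $O(t^s)$ to balls of radius $t$, where $d-1<s<d$. Then $\bQ$ is a Lipschitz image of $\bP$ whenever $D>s/(s-d+1)$. If $D<s/(s-d+1)$, there are such targets whose singular part is missed entirely by every feasible Lipschitz generator at every weight.
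\end{abstract}

\section{Introduction}

The task of a \textbf{generator} is to turn samples $x\sim\bP$ into samples $T(x)$ that look like the data $y\sim\bQ$. The usual requirement is $T\sharp\bP=\bQ$. Gazdieva, Korotin, Selikhanovych and Burnaev \cite{GKSB} replaced it by the \textbf{inequality constraint} $T\sharp\bP\le w\bQ$, which lets the generator drop a part of the data but forbids it to produce anything else. They proved that as $w\to\infty$, optimal plans under this constraint approach nearest neighbor assignments to $\Supp(\bQ)$. They also proposed inequality constraints as a general tool for generative modeling.

That theory concerns measurable maps and holds for every $\bQ$. The manifold hypothesis appears in it only as a motivation. In practice, $T$ is a neural network, and a limit of networks with bounded Lipschitz constants is Lipschitz. This leads to a question: \textbf{for which targets can a Lipschitz map satisfy the constraint?} The familiar obstruction to Lipschitz generation is a gap between two modes \cite{Salmona}. The inequality removes it, since the generator may keep a single mode. One might therefore expect a large weight, helped by a large latent dimension, to be always enough. We show that this is false. Some form of the manifold hypothesis is \textit{necessary}. Even when it holds, the latent dimension that is needed can be arbitrarily larger than the dimension of the data.

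\textbf{Contributions.} We prove that the output law of every Lipschitz generator with uniform or Gaussian input has a nonzero rectifiable part, whose dimension is the maximal rank of the Jacobian (\S\ref{sec-rank}). The result extends to Sobolev maps, with the sharp exponent, and to infinitely many latent variables. We then determine when the constraint is feasible at some weight, for planar targets and for targets vanishing on Lipschitz hypersurfaces (\S\ref{sec-feasible}). In the other direction, we give a pointwise condition under which a target, possibly with a singular part, is an exact Lipschitz image of a cube of higher dimension (\S\ref{sec-exact}). For targets with a uniform lower bound and polynomially small balls, this condition gives the sharp latent dimension, except possibly at the critical value itself (\S\ref{sec-threshold}).

\textbf{Notation.} We put $\cX=[0,1]^D$ and $\cY=[0,1]^d$, and denote their uniform measures by $\bP$ and $\bU$. The target $\bQ$ is a Borel probability measure on $\cY$. We write $T\sharp\mu$ for a pushforward, $\mu|_A$ for a restriction and $\mu\ll\nu$ for absolute continuity. We say that $\nu$ \textit{dominates} $\mu$ if $\mu\le\nu$. Lebesgue measure is $\Leb$ or $|\cdot|$, the $r$-dimensional Hausdorff measure is $\cH^r$, and $B(y,t)$ is a closed ball. Constants $C$ depend only on $d$ and $D$ unless stated otherwise.

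\section{Background on Incomplete Transport and Generators}

This section fixes the problem and the classes of maps and measures that we use. We refer to \cite{Federer,EG} for geometric measure theory and to \cite{Nualart} for Gaussian Sobolev spaces.

\textbf{Incomplete transport (IT).} Let $c:\cX\times\cY\to\R$ be continuous and $w\ge1$. Let $\Pi^w(\bP,\bQ)$ be the set of probability measures $\pi$ on $\cX\times\cY$ with marginals $\pi_x=\bP$ and $\pi_y\le w\bQ$. The IT cost of \cite{GKSB} and its Lipschitz version are
\[
\Cost_w(\bP,\bQ)\df\min_{\pi\in\Pi^w(\bP,\bQ)}\int c\,d\pi,\qquad
\Cost^{\Lip}_w(\bP,\bQ)\df\inf_{\substack{T\text{ Lipschitz}\\ T\sharp\bP\le w\bQ}}\int_\cX c\big(x,T(x)\big)\,d\bP(x),
\]
with $\inf\emptyset=+\infty$. Clearly $\Cost_w\le\Cost_w^{\Lip}$. The case $w=1$ is optimal transport. As $w\to\infty$, $\Cost_w$ tends to the \textit{extremal transport} (ET) cost $\int\min_{y\in\Supp(\bQ)}c(x,y)\,d\bP(x)$, see \cite[Theorem 2]{GKSB}.

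The set $\{\mu:\mu\le w\bQ\}$ is weakly-* closed. Suppose that $\Cost^{\Lip}_w=+\infty$. Then, by the Arzel\`a--Ascoli theorem, any sequence of networks $\cX\to\cY$ whose output laws approach this set has Lipschitz constants tending to infinity.

\textbf{Sobolev generators.} Let $\gamma$ be the standard Gaussian measure on $\R^D$. Whenever the source is $\gamma$, we allow $D=\infty$. A \textit{cylindrical} map is a smooth map of finitely many coordinates that is bounded together with all its derivatives. For $p\ge1$, the space $\bD^{1,p}$ is the completion of the cylindrical maps $T:\R^D\to\R^d$ in the norm $\|T\|_{L^p(\gamma)}+\|\nabla T\|_{L^p(\gamma)}$. For finite $D$ it contains all Lipschitz maps.

Applying the Gaussian distribution function to each coordinate pushes $\gamma$ to $\bP$. This turns a map in $W^{1,p}((0,1)^D)$ into a map in $\bD^{1,p}$ with the same output law and the same ranks. The \textit{maximal rank} $r(T)$ is the essential supremum of $\rank\nabla T$.

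\textbf{Rectifiable and fractal measures.} We call a set \textit{$r$-rectifiable} if it is a countable union of Lipschitz images of $\R^r$. For $r=0$ this means a countable set. A measure is $r$-rectifiable if it is absolutely continuous with respect to $\cH^r|_M$ for such a set $M$.

We call $\bQ$ \textit{fractal} if it dominates no nonzero $r$-rectifiable measure for any $r\in\{0,\dots,d\}$. Recall that $\bQ$ has \textit{exact dimension} $s$ if $\log\bQ(B(y,t))/\log t\to s$ as $t\to0$ for $\bQ$-a.e.\ $y$. This property passes to nonzero measures dominated by $\bQ$, and finite $r$-rectifiable measures have exact dimension $r$. So every measure of non-integer exact dimension is fractal.

\section{Main Results}

We begin with the structure of output laws (\S\ref{sec-rank}) and its consequences for feasibility (\S\ref{sec-feasible}). After that we construct generators (\S\ref{sec-exact}) and find the latent dimension they need (\S\ref{sec-threshold}). All proofs are in Appendix \ref{sec-proofs}.

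\subsection{Rectifiable Part of a Generator}\label{sec-rank}

For a $C^1$ map, the points of maximal rank form an open set, and the constant rank theorem sends this set into countably many manifolds. For a Lipschitz map, this set is merely measurable. No neighborhood of its points needs to have a low-dimensional image. Indeed, a map of rank at most one can send a cube onto a square \cite{Kaufman}. The conclusion of the rank theorem nevertheless survives almost everywhere.

\begin{theorem}[Rank theorem in measure]\label{thm-rank}
Let $D\in\mathbb N\cup\{\infty\}$ and let $r\ge0$ be an integer. Assume that $T\in\bD^{1,r+1}$ and $\rank\nabla T\le r$ almost everywhere. Then the measure
\[
T\sharp\big(\gamma|_{\{\rank\nabla T=r\}}\big)
\]
is $r$-rectifiable. For finite $D$ and open $\Omega\subset\R^D$, the same holds for $T\in W^{1,r+1}_{\rm loc}(\Omega;\R^d)$, with any finite absolutely continuous measure on $\Omega$ in place of $\gamma$.
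\end{theorem}

Almost every $r$-dimensional slice of the latent space is sent, up to a null set, into a rectifiable set. The content of the theorem is that countably many of these sets serve almost all slices at once.

\begin{proposition}[The exponent $r+1$ is sharp]\label{prop-sharp}
Let $r\ge1$ and $D=d=r+1$. There is a map that belongs to $\bD^{1,p}$ for all $p<r+1$, has rank $r$ almost everywhere, and whose law vanishes on all $r$-rectifiable sets.
\end{proposition}

\begin{corollary}[Generators cannot stay within a fractal target]\label{cor-fractal}
Let $D\in\mathbb N\cup\{\infty\}$ and $T\in\bD^{1,d}$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item The law $T\sharp\gamma$ dominates a nonzero $r(T)$-rectifiable measure. Hence $T\sharp\gamma\ll\bQ$ is impossible for fractal $\bQ$. For such $\bQ$, we have $\Cost^{\Lip}_w(\bP,\bQ)=+\infty$ for all finite $w$ and $D$.
\item If $T\sharp\gamma$ vanishes on all $(d-1)$-rectifiable sets, then $\det(\nabla T\,\nabla T^\top)>0$ with positive probability. If moreover $T\in\bD^{1,p}$ for some $p>d$, then $\Supp(T\sharp\gamma)$ has nonempty interior.
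\end{enumerate}
\end{corollary}

The Bouleau--Hirsch criterion \cite{BH} says that $T\sharp\gamma$ has a density if this determinant is positive almost surely. Part (b) is a partial converse.

\subsection{Feasibility of the Inequality Constraint}\label{sec-feasible}

For Lipschitz maps, the rectifiable part contains a piece of surface that has no holes and carries a density bounded from below. We state this using integral currents, i.e., oriented rectifiable sets with integer multiplicities. The mass measure of a current $S$ is denoted by $\|S\|$.

\begin{theorem}[Output laws dominate a surface]\label{thm-cycle}
Let $T:\cX\to\R^d$ be Lipschitz with $r=r(T)\ge1$. There are $\lambda>0$, an open convex set $U\subset\R^d$ and an $r$-dimensional integral current $S$ without boundary in $U$ such that
\[
\|S\|(U)>0\qquad\text{and}\qquad T\sharp\bP\ge\lambda\,\|S\|\big|_U .
\]
\end{theorem}

We say that $\bQ$ is \textit{feasible} if $T\sharp\bP\le w\bQ$ for some Lipschitz $T$ and some finite $w$.

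\begin{corollary}[Feasible targets]\label{cor-feasible}
Let $D\ge d$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Suppose that $\bQ$ vanishes on all $(d-1)$-rectifiable sets. Then $\bQ$ is feasible if and only if it dominates a positive multiple of Lebesgue measure on some ball.
\item Suppose that $d=2$. Then $\bQ$ is feasible if and only if it dominates a positive multiple of a point mass, of the length on a nontrivial simple arc of finite length, or of the area on a disc.
\end{enumerate}
\end{corollary}

\subsection{Exact Generation of Targets with Singular Parts}\label{sec-exact}

A lower bound on one ball only provides a generator that uses this ball. We now ask when the whole target can be reached, including its singular part. A set of mass $m$ in $\cX$ has boundary area at least of order $m^{1-1/D}$ when $m\le\frac12$. A Lipschitz map must place a layer around this boundary near the image of the set, and the target must have room for it. Summing these demands over all scales leads to the potential
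\begin{equation}\label{eq-potential}
W_D\bQ(y)\df\int_0^{2\sqrt d}\frac{\bQ\big(B(y,t)\big)^{1-1/D}}{t^{d-1}}\,\frac{dt}{t}.
\end{equation}

\begin{theorem}[Sufficient condition for exact generation]\label{thm-exact}
Let $D>d$ and let $q$ be the density of the absolutely continuous part of $\bQ$. Assume that for some $A<\infty$
\begin{equation}\label{eq-criterion}
W_D\bQ(y)\le A\,q(y)\qquad\text{for Lebesgue-a.e. }y\in\cY.
\end{equation}
Then there is $T:\cX\to\cY$ with $T\sharp\bP=\bQ$ and $\Lip(T)\le CA$.
\end{theorem}

\begin{corollary}[Lipschitz maps recover the IT cost]\label{cor-cost}
Under the assumptions of Theorem \ref{thm-exact}, $\Cost^{\Lip}_w(\bP,\bQ)=\Cost_w(\bP,\bQ)$ for every continuous $c$ and every $w\ge1$. In particular, $\Cost^{\Lip}_w$ tends to the ET cost as $w\to\infty$.
\end{corollary}

Every target satisfies \eqref{eq-criterion} once a small, suitably shaped density is added to it. As a result, the two possible inequality constraints behave very differently.

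\begin{corollary}[The reverse inequality is always feasible for $D>d$]\label{cor-reverse}
Let $D>d$ and $0<\epsilon\le1$. For every probability measure $\bQ$ on $\cY$ there is $T:\cX\to\cY$ with $\bQ\le(1+\epsilon)\,T\sharp\bP$ and $\Lip(T)\le C/\epsilon$.
\end{corollary}

For fractal $\bQ$, the rectifiable part of this $T\sharp\bP$ has mass at most $\epsilon$. Thus Theorem \ref{thm-rank} does not extend to the points of non-maximal rank.

\subsection{Threshold for the Latent Dimension}\label{sec-threshold}

Let $d\ge2$ and $d-1<s<d$. Let $K_s\subset\cY$ be the Cantor set obtained by repeatedly replacing each cube by its $2^d$ corner cubes scaled by $2^{-d/s}$. Its dimension is $s$. Let $\sigma_s$ be the probability measure on $K_s$ that gives equal mass to all cubes of the same level. Put
\[
D_*\df\frac{s}{s-d+1}\in(d,\infty).
\]

\begin{theorem}[Phase transition at $D_*$]\label{thm-threshold}
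Let $d\ge2$, $d-1<s<d$ and $0<\lambda<1$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Let $D>D_*$. Assume that $\bQ\ge\lambda\bU$ and $\sup_{y,t}t^{-s}\bQ(B(y,t))<\infty$. Then $\bQ=T\sharp\bP$ for a Lipschitz $T$, and $\Cost_w^{\Lip}(\bP,\bQ)=\Cost_w(\bP,\bQ)$ for all $w\ge1$.
\item Let $D<D_*$ and $\bQ=\lambda\bU+(1-\lambda)\sigma_s$. This target satisfies both assumptions on $\bQ$ in {\normalfont(a)}. Every Lipschitz $T$ with $T\sharp\bP\le w\bQ$ for some finite $w$ has $T\sharp\bP(K_s)=0$. Consequently,
\[
\Cost^{\Lip}_w(\bP,\bQ)=\begin{cases}+\infty&\text{if }w<1/\lambda,\\ \Cost_{\lambda w}(\bP,\bU)&\text{if }w\ge1/\lambda\text{ and }D>d.\end{cases}
\]
\end{enumerate}
\end{theorem}

One may read $\sigma_s$ as the data and $\lambda\bU$ as a small background noise. Below the threshold, a feasible Lipschitz generator outputs only the noise. Note that $D_*\to\infty$ as $s\downarrow d-1$, so here data of \textit{lower} dimension requires a \textit{larger} latent space.

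\section{Related work}

\textbf{Maps of low rank.} Lipschitz maps of rank at most one on a cube factor through trees \cite{EH}, see also \cite{WY}. This is the closest result we know to Theorem \ref{thm-rank}, and it concerns $r=1$ and finite $D$. Level sets of Lipschitz maps are studied in \cite{ABC}, and an implicit function theorem on sets of positive measure is proved in \cite{HZ}. Jerrard and Pakzad \cite{JP} use currents to describe the level sets of Sobolev gradient maps of low rank. For vectors in a finite sum of Wiener chaoses, the converse of the Bouleau--Hirsch criterion is in \cite{NNP}, where it rests on the polynomial structure. To our knowledge, Theorem \ref{thm-rank} has not been proved before for general $r$, even for Lipschitz maps.

\textbf{Lipschitz transport.} Caffarelli's theorem \cite{Caffarelli} and the Brownian transport map \cite{MS} give Lipschitz generators under convexity-type assumptions on the target. Known obstructions include isoperimetry \cite{Salmona} and volume growth \cite{DM}. Theorem \ref{thm-threshold}(b) is of the isoperimetric kind, and part (a) shows that nothing else affects the threshold in that class. Theorem \ref{thm-rank} gives an obstruction of another kind, see the \textit{'Carpet'} example in \S\ref{sec-examples}.

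\textbf{Prescribed Jacobians.} For $D=d\ge2$, some densities bounded above and below are not Jacobians of bi-Lipschitz maps \cite{BK,McMullen}; non-injective maps are treated in \cite{DKK}. Fischer and Kneuss \cite{FK} showed that in the plane the corresponding Jacobian inequality does have bi-Lipschitz solutions. These works concern densities and equal dimensions.

\textbf{Lipschitz surjections.} Badger and Schul \cite{BS} use square packings to cover sets and doubling measures by Lipschitz images. G\'asp\'ar \cite{Gaspar} recently mapped every set of positive measure onto a cube by a Lipschitz map. Such results control the image of the map. The IT constraint also requires control of how much mass lands at each place.

\section{Examples}\label{sec-examples}

\textbf{'Biased bits'.} Let all binary digits of all coordinates of $y\sim\bQ$ be independent and equal to $1$ with probability $p\in(0,1)$. Then $\Supp(\bQ)=\cY$, and $\bQ$ has exact dimension $dH(p)$, where $H$ is the binary entropy in bits. Assume that this number is not an integer. For $D=d$ and the quadratic cost, the ET map is the identity and $\Cost_w\to0$. Yet $\Cost_w^{\Lip}=+\infty$ for every $w$, by Corollary \ref{cor-fractal}. So the passage from IT to ET can fail among Lipschitz maps even when the ET map is smooth.

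\textbf{'Carpet'.} Construct a Sierpi\'nski carpet by dividing each remaining square into $n_k^2$ equal squares at step $k$ and removing the central one. Let the $n_k\ge3$ be odd with $\sum1/n_k<\infty$. The carpet has positive area and empty interior. Its normalized area $\bQ$ is Ahlfors $2$-regular and supports a $1$-Poincar\'e inequality \cite{MTW}. By \cite{HK}, it therefore satisfies $\inf_a\|f-a\|_{L^2(\bQ)}\le C_{\bQ}\int|\nabla f|\,d\bQ$ for smooth $f$, which is the isoperimetric inequality of the full square. Still, Corollary \ref{cor-fractal}(b) shows that no $T\in\bD^{1,p}$ with $p>2$ has $T\sharp\gamma\ll\bQ$, even for $D=\infty$.

\textbf{'Dust'.} Take $d=2$, $s=1.03$ and $\bQ=\lambda\bU+(1-\lambda)\sigma_s$. Then $D_*=103/3$. This planar distribution is a Lipschitz image of the uniform measure on $[0,1]^D$ if and only if $D\ge35$.

\section{Potential Impact}

\textbf{(1) Inequality constraints.} The constraint $T\sharp\bP\le w\bQ$ forbids unrealistic samples, and its reverse forbids mode dropping. For $D>d$ and $w>1$, a Lipschitz generator can always achieve the second goal. It can achieve the first only if the data has a rectifiable component.

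\textbf{(2) Diffusion models.} Consider a stochastic differential equation with globally Lipschitz coefficients and a fixed starting point. Its solution at a fixed time belongs to $\bD^{1,p}$ for all $p$ \cite[Theorem 2.2.1]{Nualart}. By Corollary \ref{cor-fractal}, its law has a nonzero rectifiable part, however degenerate the noise is.

\textbf{(3) Choice of the latent dimension.} Theorem \ref{thm-threshold} shows that matching the latent dimension to the dimension of the support may be far from enough. The concentration of mass within the support matters as well.

\textbf{Limitations} and remaining questions are listed in Appendix \ref{sec-limitations}.

\appendix

\section{Limitations}\label{sec-limitations}

\textbf{No full characterization.} We do not describe all Lipschitz images of $\bP$. Condition \eqref{eq-criterion} is only sufficient, since it forces a positive lower bound on $q$ over all of $\cY$. Outside the two cases of Corollary \ref{cor-feasible}, we prove no converse to Theorem \ref{thm-cycle}.

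\textbf{Critical dimension.} Theorem \ref{thm-threshold} leaves open the case $D=D_*$, which occurs when $D_*$ is an integer.

\textbf{Sources.} The existence results are proved for the uniform source. The non-existence results for $\bP$ also apply to any source that dominates a positive multiple of $\bP$.

\textbf{Quantitative aspects.} The constant in Theorem \ref{thm-exact} depends on both dimensions. We give no rate for the growth of Lipschitz constants in the infeasible case, and we make no claim about training.

\section{Proofs}\label{sec-proofs}

Let $I:[0,1]\to[0,\infty)$ be the Gaussian isoperimetric profile. It is continuous and concave, $I(0)=0$, and $I(\eta)/\eta\to\infty$ as $\eta\to0$. For a measurable real function $G$ on a Gaussian space, put
\[
V(G)\df\int_0^\infty I\big(\gamma\{|G|>t\}\big)\,dt .
\]

\begin{lemma}[Isoperimetry for integer-valued functions]\label{lem-iso}
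\leavevmode
\begin{enumerate}[label={\normalfont(\roman*)}]
\item If $G$ is cylindrical, then $V(G)\le\int|\nabla G|\,d\gamma$.
\item If $G_k\to G$ in measure, then $V(G)\le\liminf_kV(G_k)$.
\item If $G$ is integer-valued and $\|G\|_{L^1}\le\eta$, where $0<\eta\le\frac12$, then $\|G\|_{L^1}\le\frac{\eta}{I(\eta)}V(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-iso}]
Part (i) follows from the coarea formula and the Gaussian isoperimetric inequality \cite{Borell}. In (ii), $\gamma\{|G_k|>t\}\to\gamma\{|G|>t\}$ for all but countably many $t$, and Fatou's lemma applies. In (iii), integrality gives $\gamma\{|G|>t\}\le\gamma\{G\ne0\}\le\eta$ for all $t\geq 0$. By concavity, $I(a)\ge aI(\eta)/\eta$ for $a\le\eta$. Integrating in $t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rank}]
The Euclidean statement follows from the Gaussian one by covering $\Omega$ with countably many closed cubes contained in it. If $r=0$, then $T$ is constant. If $r>\min\{D,d\}$, there is nothing to prove. So let $1\le r\le\min\{D,d\}$.

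Fix Borel versions of $T$ and $\nabla T$, and put $\mu=T\sharp\gamma$. The class of $r$-rectifiable sets is closed under countable unions, so it contains a set $M$ of maximal $\mu$-measure. Thus
\begin{equation}\label{eq-maximal}
\mu(\Sigma\setminus M)=0\qquad\text{for every $r$-rectifiable }\Sigma .
\end{equation}
The matrix $\nabla T$ has countably many $r\times r$ minors. It suffices to prove that each minor $J$ vanishes a.e.\ on $T^{-1}(\R^d\setminus M)$, and a.e.\ on $T^{-1}(N)$ whenever $\cH^r(N)=0$.

After permuting coordinates, write the latent variable as $(x,z)$ with $x\in\R^r$. Let $\pr:\R^d\to\R^r$ be the projection onto the first $r$ coordinates, and let
\[
u=\pr\circ T,\qquad J=\det\nabla_xu,\qquad du=du_1\wedge\dots\wedge du_r .
\]
We also write $\gamma$ for the law of $z$, and we use Euclidean norms on exterior powers. Choose cylindrical $T^k$ with $\sum_k\|T^k-T\|_{\bD^{1,r+1}}^{r+1}<\infty$, and put $u^k=\pr\circ T^k$.

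\textit{Step 1: slices.} By Fubini's theorem, $T(\cdot,z)\in W^{1,r}_{\rm loc}(\R^r)$ for a.e.\ $z$. For such $z$, almost all of $\R^r$ is a countable disjoint union of Borel sets on each of which $T(\cdot,z)$ agrees with a Lipschitz map \cite[\S6.6]{EG}. Together with the area formula, this gives three facts.
\begin{enumerate}[label=(S\arabic*)]
\item There is an $r$-rectifiable set $\Sigma_z$ with $T(x,z)\in\Sigma_z$ for a.e.\ $x$.
\item The measure $u(\cdot,z)\sharp(|J|\,dx)$ vanishes on Lebesgue-null sets.
\item For bounded measurable $E\subset\R^r$, the signed measure $u(\cdot,z)\sharp(1_EJ\,dx)$ has an integer-valued density. It counts preimages with the sign of $J$.
\end{enumerate}
If $\cH^r(N)=0$, then $\pr(N)$ is Lebesgue-null, so $J=0$ a.e.\ on $T^{-1}(N)$ by (S2). This step uses only $T\in\bD^{1,r}$. If $D=r$, then (S1) finishes the proof. From now on $D>r$.

\textit{Step 2: moving the slice.} By Fubini's theorem, for each $i\le r$ and a.e.\ $a\in\R$ we have $(T^k,\nabla T^k)\to(T,\nabla T)$ in $L^{r+1}$ of the Gaussian measure on the hyperplane $\{x_i=a\}$. Choose a countable dense set of values $a$ that work for all $i$. Let $\Delta\subset\R^r$ be a bounded box whose faces lie at these values. Define two finite measures on $\R^d$:
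\[
\alpha\df T\sharp\big(|J|\cdot\Leb|_\Delta\otimes\gamma\big),\qquad
\beta\df T\sharp\big(|du|\cdot\cH^{r-1}|_{\partial\Delta}\otimes\gamma\big).
\]
For bounded Borel $\phi:\R^d\to\R$, put $G_\phi(z)=\int_\Delta\phi(T(x,z))J(x,z)\,dx$. We claim that
\begin{equation}\label{eq-key}
\|G_\phi\|_{L^1(\gamma)}\le\int|\phi|\,d\alpha,\qquad V(G_\phi)\le\int|\phi|\,d\beta .
\end{equation}
The first bound is immediate. For the second, start with $\phi\in C_c^\infty(\R^d)$. Consider the $r$-form $\omega^k=\phi(T^k)\,du^k$ and the cylindrical function $G^k(z)=\int_{\Delta\times\{z\}}\omega^k$. For a unit vector $e$ in the $z$-variables, Cartan's formula and Stokes' theorem give
\[
\partial_eG^k(z)=\int_{\Delta\times\{z\}}\iota_e\,d\omega^k+\int_{\partial\Delta\times\{z\}}\iota_e\,\omega^k .
\]
Hence, by Lemma \ref{lem-iso}(i),
\[
V(G^k)\le\|\nabla\phi\|_\infty\sum_{j=1}^d\int\!\!\int_\Delta|dT^k_j\wedge du^k|\,dx\,d\gamma+\int\!\!\int_{\partial\Delta}|\phi(T^k)|\,|du^k|\,d\cH^{r-1}d\gamma .
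\]
By H\"older's inequality, $dT_j^k\wedge du^k\to dT_j\wedge du$ in $L^1$. The limit is zero because $\rank\nabla T\le r$. So the first term tends to zero. The second tends to $\int|\phi|\,d\beta$ by the choice of $\Delta$. Since $G^k\to G_\phi$ in $L^1$, Lemma \ref{lem-iso}(ii) proves \eqref{eq-key} for smooth $\phi$.

No derivative of $\phi$ appears in \eqref{eq-key}. We may therefore approximate a bounded Borel $\phi$ by smooth functions in $L^1(\alpha+\beta)$ and apply Lemma \ref{lem-iso}(ii) again. This proves \eqref{eq-key} in general.

\textit{Step 3: fibers of $\pr$.} By (S2), $\pr\sharp\alpha\ll\Leb$. Disintegrate $\alpha=\int_{\R^r}\alpha_y\,dy$, where $\alpha_y$ is a finite measure on $\pr^{-1}(y)$. For a Borel set $F\subset\R^d$, let $b_F(y)$ be the density of the absolutely continuous part of $\pr\sharp(\beta|_F)$. Apply \eqref{eq-key} to
\[
\phi_{y,n}=\frac{1_F\cdot\big(1_{B(y,1/n)}\circ\pr\big)}{|B(y,1/n)|}.
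\]
By (S3) and the Lebesgue differentiation theorem, the limit $g_F(z,y)=\lim_nG_{\phi_{y,n}}(z)$ exists and is an \textit{integer} for a.e.\ $(z,y)$. It is jointly measurable, and $\int g_F(z,y)\,dy=G_{1_F}(z)$ for a.e.\ $z$. Differentiating the measures on the right of \eqref{eq-key}, and using Fatou's lemma and Lemma \ref{lem-iso}(ii), we obtain for a.e.\ $y$
\begin{equation}\label{eq-fiber}
\|g_F(\cdot,y)\|_{L^1(\gamma)}\le\alpha_y(F),\qquad V\big(g_F(\cdot,y)\big)\le b_F(y)<\infty .
\end{equation}
Both $g_F$ and $b_F$ are finitely additive in $F$, up to null sets.

\textit{Step 4: for a.e.\ $y$, the measure $\alpha_y$ has no atoms outside $M$.} Consider the Borel set
\[
\Theta=\big\{p\in\R^d\setminus M:\ \alpha_{\pr(p)}(\{p\})>0\big\}.
\]
Fix $z$ as in Step 1. Since $\alpha\ll\mu$, \eqref{eq-maximal} gives $\alpha_y(\Sigma_z\setminus M)=0$ for a.e.\ $y$. Thus $\pr(\Theta\cap\Sigma_z)$ is Lebesgue-null. By (S1) and (S2), $\int_\Delta1_\Theta(T)|J|\,dx=0$ for this $z$. Integrating in $z$ gives $\alpha(\Theta)=0$, which is the claim.

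\textit{Step 5: conclusion.} Fix $m\in\mathbb N$ and let $F=[-m,m)^d\setminus M$. Let $F_{n,1},F_{n,2},\dots$ be the finitely many pieces into which the dyadic cubes of side $2^{-n}$ cut $F$. Fix $y$ for which Step 4, additivity and \eqref{eq-fiber} hold for all these countably many sets. Almost every $y$ qualifies. The finite measure $\alpha_y|_F$ has no atoms, so
\[
\eta_n\df\tfrac1n+\max_i\alpha_y(F_{n,i})\longrightarrow0 .
\]
For large $n$, Lemma \ref{lem-iso}(iii) and \eqref{eq-fiber} give
\[
\|g_F(\cdot,y)\|_{L^1}\le\sum_i\|g_{F_{n,i}}(\cdot,y)\|_{L^1}\le\frac{\eta_n}{I(\eta_n)}\sum_ib_{F_{n,i}}(y)=\frac{\eta_n}{I(\eta_n)}\,b_F(y)\longrightarrow0 .
\]
Therefore $g_F=0$ a.e., and $\int_\Delta1_F(T)J\,dx=0$ for a.e.\ $z$. The set $F$ does not depend on $\Delta$, and $\Delta$ ranges over a countable dense family of boxes. Hence $1_F(T)J=0$ almost everywhere. Letting $m\to\infty$ finishes the proof.
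\end{proof}

\textbf{Bibliographical remark.} Two ideas in this proof are classical. One is that slices depend on their parameter with bounded variation \cite{JS,AK}. The other is that isoperimetry prevents an integer-valued object from splitting into arbitrarily small pieces, as in the decomposition of integral currents \cite[4.2.25]{Federer}. Here the rank assumption allows the splitting to be made along arbitrary Borel subsets of the \textit{target}, and the Gaussian profile makes the argument independent of $D$.

\begin{proof}[Proof of Proposition \ref{prop-sharp}]
For $2\le m\le n$, Faraco, Mora-Corral and Oliva \cite{FMO} construct a Sobolev homeomorphism $f$ of a bounded open set in $\R^n$ whose derivative has rank $m-1$ a.e.\ and lies in weak $L^m$. Take the open unit cube and $m=n=r+1$. Then $f\in W^{1,p}$ for all $p<r+1$.

Suppose that $f$ sends a set $E$ of positive measure into an $r$-rectifiable set $M$. After shrinking $E$, we may assume that $f|_E$ is Lipschitz. Let $J_rf$ be its $r$-dimensional Jacobian, which is positive a.e. The coarea formula \cite[3.2.22]{Federer} and injectivity give
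\[
0<\int_EJ_rf\,dx=\int_M\cH^1\big(E\cap f^{-1}(y)\big)\,d\cH^r(y)=0,
\]
a contradiction. It remains to compose $f$ with the Gaussian distribution function in each coordinate.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-fractal}]
Put $r=r(T)$ and $\nu=T\sharp(\gamma|_{\{\rank\nabla T=r\}})$. Then $0\ne\nu\le T\sharp\gamma$. This measure is $r$-rectifiable by Theorem \ref{thm-rank} if $r<d$, and by Step 1 of its proof if $r=d$. If $T\sharp\gamma\ll\bQ$, then $\min\{1,d\nu/d\bQ\}\,\bQ$ is a nonzero rectifiable measure dominated by $\bQ$. This proves (a).

Under the assumption of (b), part (a) forces $r=d$, which is the statement about the determinant. Choose a $d\times d$ minor that is nonzero with positive probability, and split the variables as $(x,z)$ accordingly. Let $p>d$. For a.e.\ $z$, the map $T(\cdot,z)\in W^{1,p}_{\rm loc}(\R^d)$ has a continuous version that is differentiable a.e. This version takes all its values in the closed set $\Supp(T\sharp\gamma)$. For some such $z$, its derivative is invertible at some point. By Brouwer's theorem, its image then contains a ball.
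\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cycle}]
Pick an interior point of $\cX$ at which $T$ is differentiable with rank $r$. Translate so that this point and its image are the origins. Choose orthonormal coordinates $(x,z)\in\R^r\times\R^{D-r}$ in which $\ker\nabla T(0)=\{x=0\}$. Choose a linear map $\pr:\R^d\to\R^r$ with $\pr\big(\nabla T(0)(x,z)\big)=x$. For a small $\rho>0$, the closed balls $B\subset\R^r$ and $B'\subset\R^{D-r}$ of radius $\rho$ about the origin satisfy
\begin{equation}\label{eq-close}
|\pr(T(x,z))-x|\le\rho/2\qquad\text{on }B\times B'.
\end{equation}
Put $U=\{p:|\pr(p)|<\rho/2\}$, and let $S_z$ be the pushforward under $T$ of the oriented disc $B\times\{z\}$. By \eqref{eq-close}, $T(\partial B\times B')$ misses $U$, so $S_z$ has no boundary in $U$. Also, $\pr\circ T(\cdot,z)$ has degree one over every point of $\pr(U)$. Hence $\|S_z\|(U)>0$. The area formula gives
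\begin{equation}\label{eq-mass}
\|S_z\|\le\Lip(T)^r\;T\sharp\big(\cH^r|_{B\times\{z\}}\big).
\end{equation}
If $D=r$, we are done.

Let $D>r$. By Fubini's theorem, for a.e.\ pair $z,z'\in B'$ the map $T$ is differentiable with rank at most $r$ at $\cH^{r+1}$-a.e.\ point of the prism $B\times[z,z']$. The pushforward of this prism is then the zero current \cite[4.1.30]{Federer}. Its boundary is $\pm(S_{z'}-S_z)$ plus a current supported in $T(\partial B\times B')$. So $S_z=S_{z'}$ in $U$. Thus there is one current $S$ with $S_z=S$ in $U$ for a.e.\ $z$. Restrict \eqref{eq-mass} to $U$ and integrate over $z\in B'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-feasible}]
The conditions are sufficient. For a point, use a constant map. For an arc, use a constant-speed parametrization by $x_1$. For a ball, map $(x_1,\dots,x_d)$ affinely onto a cube inside it.

Conversely, let $T\sharp\bP\le w\bQ$ and $r=r(T)$. If $r=0$, then $\bQ$ has an atom. If $r=d$, the constancy theorem \cite[4.1.7]{Federer} shows that the current in Theorem \ref{thm-cycle} has a constant nonzero multiplicity on $U$. So $\bQ$ dominates a positive multiple of $\Leb|_U$. In case (a), Corollary \ref{cor-fractal}(b) gives $r=d$.

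In case (b), it remains to treat $r=1$. By \cite[4.2.25]{Federer}, $S$ is a countable sum of oriented simple curves of finite length, and $\|S\|$ is the sum of their length measures. One of these curves meets $U$ and hence contains a nontrivial arc inside $U$.
\end{proof}

We now prepare the construction for Theorem \ref{thm-exact}. All cubes below are axis-parallel.

\textbf{Boxes and folds.} The box of generation $0$ is $\cY$. A box $R$ of generation $k$ is halved in coordinate $i=1+(k\bmod d)$ into a lower child $R_-$ and an upper child $R_+$. We assign the dividing face to $R_+$, so that each generation partitions $\cY$. Put $\ell_k=2^{-\lfloor k/d\rfloor}$. The $i$-th side of $R$ has length $\ell_k$, and the other sides have length $\ell_k$ or $\ell_k/2$. Let $R_k(y)$ be the box of generation $k$ that contains $y$. It lies in $B(y,t)$ for all $t\in[\sqrt d\,\ell_k,2\sqrt d\,\ell_k]$. Therefore
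\begin{equation}\label{eq-dyadic}
\sum_{k\ge0}\bQ\big(R_k(y)\big)^{1-1/D}\ell_k^{1-d}\le C_1\,W_D\bQ(y).
\end{equation}

Let $s_{[a,b]}:\R\to[a,b]$ be the sawtooth that is the identity on $[a,b]$ and is even about $a$ and about $b$. Fix $N\ge8$. For a box $R$ with closure $\prod_j[a_j,b_j]$, define
\[
S_R(x)\df\big(s_{[a_j,b_j]}(Nx_j)\big)_{j=1}^d,\qquad x\in\R^D .
\]
Write $[a,b]$ for the side to be halved and $\ell=b-a$. For $v\in[a,b]$, define the partial fold
\[
F_\tau(v)\df\begin{cases}\max\{v,\ 2a+\tau\ell-v\},&0\le\tau\le1,\\ \min\{v,\ 2b+\tau\ell-v\},&-1\le\tau\le0.\end{cases}
\]
It takes values in $[a,b]$. It is $1$-Lipschitz in $v$ and $\ell$-Lipschitz in $\tau$. Given a function $\tau:\R^D\to[-1,1]$, let $S_{R,\tau}(x)$ be obtained from $S_R(x)$ by applying $F_{\tau(x)}$ to coordinate $i$. The map $F_0$ is the identity, and $F_{\pm1}$ folds $[a,b]$ onto its upper or lower half. Hence
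\begin{equation}\label{eq-fold}
S_{R,\tau}=S_R\ \text{ where }\tau=0,\qquad S_{R,\tau}=S_{R_\pm}\ \text{ where }\tau=\pm1 .
\end{equation}

\begin{lemma}[Slow folds spread the mass]\label{lem-fold}
Put $h=\ell/N$. Let $\tau$ be Lipschitz with $|\partial_j\tau|\le1/(2h)$ for all $j$. Then all entries of $\nabla S_{R,\tau}$ are bounded by $2N$. Moreover, for every cube $Z\subset\R^D$ of side $h$,
\[
S_{R,\tau}\sharp(\Leb|_Z)\le Ch^D\ell^{-d}\,\Leb|_R .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-fold}]
The entries are bounded by $N+\ell/(2h)=3N/2$. For $j\ne i$, output coordinate $j$ depends only on $x_j$. On an interval of length $h$ it has at most three affine pieces of slope $\pm N$. So it pushes length forward to a density at most $3/N$.

Now fix all variables except $x_i$. The sawtooth $v=s_{[a,b]}(Nx_i)$ has at most two affine pieces on an interval of length $h$. On each piece, the three functions $v$, $2a+\tau\ell-v$ and $2b+\tau\ell-v$ are monotone in $x_i$, with slope at least $N/2$ in absolute value. At every point, output coordinate $i$ equals one of them. So it pushes length forward to a density at most $12/N$.

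Integrate a nonnegative test function first in $x_i$ and then in the other variables. This bounds the density by $12\cdot3^{d-1}N^{-d}h^{D-d}=12\cdot3^{d-1}h^D\ell^{-d}$.
\end{proof}

\textbf{Lists of cubes.} Call a sequence of positive numbers \textit{lacunary} if it is non-increasing and $a_{j+2^D}\le a_j/2$ whenever both terms exist. An ordered list of closed cubes in $\R^D$ with disjoint interiors is \textit{admissible} if its side lengths form a reversed lacunary sequence followed by a lacunary sequence. Either part may be empty or infinite. Let $E$ be the union of a nonempty admissible list. Since $D\ge2$, summing geometric series gives
\begin{equation}\label{eq-surface}
\sum_ja_j^{D-1}\le C\max_ja_j^{D-1}\le C|E|^{1-1/D}.
\end{equation}

\begin{lemma}[Splitting a list]\label{lem-list}
\leavevmode
\begin{enumerate}[label={\normalfont(\roman*)}]
\item A list stays admissible if we delete all cubes with side below a given value. It also stays admissible if we shrink the cubes about their centers, reducing all sides by the same amount and keeping them positive.
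\item Let $O$ be the union of a finite nonempty admissible list. There are partitions $O=O_-(t)\cup O_+(t)$, $0\le t\le|O|$, with $O_-(t)$ increasing in $t$ and $|O_-(t)|=t$. Up to null sets, each $O_\pm(t)$ is the union of an admissible list. If all original sides are at least $h$, then all new cubes of side less than $h$ lie in one cube of side less than $2h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-list}]
(i) Deleting small cubes truncates the two sequences. For shrinking, note that $a'\le a/2$ implies $a'-\delta\le(a-\delta)/2$ for $\delta\ge0$.

(ii) Fix an order on the $2^D$ dyadic children of a cube. Order the points of $O$, up to a null set, first by the list and then lexicographically by their dyadic address within a cube. Let $O_-(t)$ be the initial segment of volume $t$. The cut lies in some cube $Z$ of the list, of side $a$, and is described by a nested chain of dyadic subcubes of $Z$.

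The set $O_-(t)$ consists of the cubes before $Z$, followed by the earlier siblings of the cubes in the chain. This tail has at most $2^D-1$ cubes of each side $a/2,a/4,\dots$, so it is lacunary. If $Z$ belongs to the increasing part of the list, we get a reversed lacunary sequence followed by the tail. If $Z$ belongs to the decreasing part, the cubes of that part before $Z$ have side at least $a$, while those of the tail have side at most $a/2$. So together they are lacunary. In both cases the new list is admissible. The argument for $O_+(t)$ is symmetric.

Finally, all new cubes of side less than $h$ lie in the last cube of the chain whose side is at least $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
Put $h_k=\ell_k/N$. We construct Lipschitz maps $T_k:\cX\to\cY$ and, for each box $R$ of generation $k$, a finite admissible list $\cF_R$ of cubes in $\cX$ with union $E_R$. The cubes of all lists of one generation have disjoint interiors. After step $k$, the map will change only on the sets $E_R$. Let
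\[
\varphi_k\df T_k\sharp\big(\bP|_{\cX\setminus\bigcup_RE_R}\big)
\]
be the part of the output that is already final. We maintain the following properties for all boxes $R$ of generation $k$.
\begin{enumerate}[label=(P\arabic*)]
\item The entries of $\nabla T_k$ are bounded by $2N$, and $T_k=S_R$ on $E_R$.
\item The cubes in $\cF_R$ have side at least $8h_k$.
\item The measure $\varphi_k$ has a density bounded by $\frac{C_0}{N}\sum_{j<k}\bQ(R_j(y))^{1-1/D}\ell_j^{1-d}$.
\item $\varphi_k(R)+|E_R|=\bQ(R)$.
\end{enumerate}
Here $C_0=C_0(d,D)$ is the constant in \eqref{eq-waste} below, which does not depend on $N$. We take $N=\max\{8,C_0C_1A\}$. By \eqref{eq-dyadic} and \eqref{eq-criterion},
\begin{equation}\label{eq-room}
\text{any measure satisfying the bound in (P3), for any $k$, is dominated by }\bQ .
\end{equation}
Since $W_D\bQ\ge\int_{\sqrt d}^{2\sqrt d}t^{-d}dt$ on $\cY$ and $\int q\le1$, the number $A$ is bounded below in terms of $d$. So $N\le CA$.

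For $k=0$, take $T_0=S_\cY$ and the list consisting of $\cX$ alone. Suppose that generation $k$ is constructed. We treat each of its boxes $R$ separately, and write $\ell=\ell_k$ and $h=h_k$.

If $\cF_R$ is empty, we give empty lists to both children. In this case $\varphi_k(R)=\bQ(R)$ and $\varphi_k\le\bQ$, so $\varphi_k(R_\pm)=\bQ(R_\pm)$, as required. Now assume that $\cF_R$ is nonempty.

\textit{Step 1: a family of folds.} For a cube $Z$, let $Z^\circ$ be the concentric closed cube whose side is smaller by $4h$. Let $O$ be the union of the cubes $Z^\circ$, $Z\in\cF_R$. Their sides are at least $4h$. Apply Lemma \ref{lem-list}(ii) to this list and define
\[
\tau_t(x)\df\frac1{(4h)^D}\int_{x+[-2h,2h]^D}\big(1_{O_+(t)}-1_{O_-(t)}\big)\,dx',\qquad0\le t\le|O| .
\]
Then $|\tau_t|\le1$ and $|\partial_j\tau_t|\le1/(2h)$, and $t\mapsto\tau_t$ is continuous in the uniform norm. Moreover, $\tau_t=0$ on the boundary of every $Z\in\cF_R$.

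Replace $T_k$ by $S_{R,\tau_t}$ on $E_R$. By \eqref{eq-fold}, the values on the boundaries of the cubes do not change. By Lemma \ref{lem-fold}, the new map is Lipschitz and the entries of its derivative are bounded by $2N$.

From the list that represents $O_\pm(t)$, keep the cubes $Z'$ of side at least $12h$, and replace each by $Z'^\circ$. Call the result $\cF_{R_\pm}$. This list is finite, admissible, and satisfies (P2). On its cubes $\tau_t=\pm1$, so (P1) follows from \eqref{eq-fold}.

\textit{Step 2: the mass that becomes final.} Let $X_t=E_R\setminus(E_{R_-}\cup E_{R_+})$. Up to a null set, it is covered by the following sets:
\begin{itemize}
\item the shells $Z\setminus Z^\circ$ for $Z\in\cF_R$;
\item the shells $Z'\setminus Z'^\circ$ of the cubes that were kept;
\item the discarded cubes with side in $[h,12h)$;
\item one cube of side less than $2h$.
\end{itemize}
A set of one of the first three kinds comes from a cube of side $a\ge h$, and it is covered by $C(a/h)^{D-1}$ cubes of side $h$. The last set needs $2^D$ such cubes. Apply \eqref{eq-surface} to the three lists involved, and use $h^D\le|E_R|\le\bQ(R)$. We find that $X_t$ is covered, up to a null set, by $C\,\bQ(R)^{1-1/D}h^{1-D}$ cubes of side $h$. Lemma \ref{lem-fold} now gives
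\begin{equation}\label{eq-waste}
\psi_t\df S_{R,\tau_t}\sharp(\Leb|_{X_t})\le\frac{C_0}{N}\,\bQ(R)^{1-1/D}\ell^{1-d}\,\Leb|_R .
\end{equation}
On $R$, the new final measure is $\varphi_k+\psi_t$. Other boxes contribute nothing to $R$, because their contributions are absolutely continuous and lie in their own closures. Thus (P3) holds on $R$ for generation $k+1$, \textit{whatever $t$ is}. By \eqref{eq-room}, $\varphi_k+\psi_t\le\bQ$ for all $t$.

\textit{Step 3: choice of $t$.} The new map gives the two children the masses
\[
m_\pm(t)=\varphi_k(R_\pm)+\big|\{x\in E_R:S_{R,\tau_t}(x)\in R_\pm\}\big|=(\varphi_k+\psi_t)(R_\pm)+|E_{R_\pm}| .
\]
By (P4), $m_-(t)+m_+(t)=\bQ(R)$. The first expression shows that $m_\pm$ is continuous. Indeed, $S_{R,\tau_t}$ depends continuously on $t$ in the uniform norm, and its output law does not charge $\partial R_\pm$.

For $t=0$, the list $\cF_{R_-}$ is empty, so $m_-(0)\le\bQ(R_-)$ by Step 2. For $t=|O|$, the list $\cF_{R_+}$ is empty, so $m_+(|O|)\le\bQ(R_+)$, that is, $m_-(|O|)\ge\bQ(R_-)$. The intermediate value theorem gives $t$ with $m_\pm(t)=\bQ(R_\pm)$. This is (P4) for the children, and the induction is complete.

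\textit{Step 4: the limit.} By (P1) and (P4), $T_k\sharp\bP(R)=\bQ(R)$ for every box of generation $k$. The diameters of these boxes tend to zero, so $T_k\sharp\bP\to\bQ$ weakly-*. Also $\Lip(T_k)\le2N\sqrt{dD}$. A subsequence of $T_k$ therefore converges uniformly to a map $T$ with $T\sharp\bP=\bQ$ and $\Lip(T)\le CA$.
\end{proof}

\textbf{Bibliographical remark.} Correcting the masses of dyadic halves one after another goes back to Rivi\`ere and Ye \cite{RY}. Nested cubes separated by transition layers appear in \cite{Kaufman,BS}, and sawtooth maps are a standard tool for generators \cite{BT}. In a construction that factors through a tree, the transition layers land on curves, which the constraint may forbid. The partial folds spread these layers with a bounded density. The admissible lists keep the layers small even when the two children have very different masses.

\begin{proof}[Proof of Corollary \ref{cor-cost}]
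Let $\pi^*$ be an optimal IT plan and $0<\theta<1$. Put $\pi=(1-\theta)\pi^*+\theta\,\bP\otimes\bQ$ and $\nu=\pi_y$. Then $\theta\bQ\le\nu\le w\bQ$. So $\nu$ satisfies \eqref{eq-criterion} with constant $wA/\theta$, and $\nu=T\sharp\bP$ for a Lipschitz $T$. By the gluing lemma, there is a measure $\kappa$ on $\cX\times\cX$ with both marginals $\bP$ and $(\mathrm{id}\times T)\sharp\kappa=\pi$.

For $D\ge2$, every such $\kappa$ is a weak-* limit of plans $(\mathrm{id},\Phi_n)\sharp\bP$, where the $\Phi_n$ are smooth volume-preserving diffeomorphisms of the closed cube \cite{BG}. The maps $T\circ\Phi_n$ are Lipschitz and push $\bP$ to $\nu\le w\bQ$. Since $(x,x')\mapsto c(x,T(x'))$ is continuous, their costs tend to $\int c\,d\pi$. Letting $\theta\to0$ gives $\Cost_w^{\Lip}\le\Cost_w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-reverse}]
Define $W_D\nu$ by \eqref{eq-potential} for any finite measure $\nu$ on $\cY$. Jensen's inequality and Fubini's theorem give $\int_\cY\nu(B(y,t))^{1-1/D}dy\le C\,(\nu(\cY)\,t^d)^{1-1/D}$. Since $D>d$, the function $t^{-d/D}$ is integrable near zero. Hence
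\[
\int_\cY W_D\nu\,dy\le C_2\,\nu(\cY)^{1-1/D}.
\]
Put $A=2C_2/\epsilon$, $u_0=0$ and $u_{j+1}=A^{-1}W_D(\bQ+u_j\bU)$ on $\cY$. By induction, the sequence $u_j$ increases and $\int u_j\,d\bU\le\epsilon$. By monotone convergence, its limit $u$ satisfies $W_D(\bQ+u\bU)=Au$. So the probability measure $(\bQ+u\bU)/(1+\int u\,d\bU)$ satisfies \eqref{eq-criterion} with constant $2A$. It dominates $\bQ/(1+\epsilon)$, and Theorem \ref{thm-exact} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-threshold}]
Put $\delta=s(1-1/D)-(d-1)$. It has the same sign as $D-D_*$.

(a) Here $\delta>0$ and $D>d$. The potential $W_D\bQ$ is bounded by a constant times $\int_0^{2\sqrt d}t^{\delta-1}dt<\infty$, while $q\ge\lambda$. So \eqref{eq-criterion} holds. Theorem \ref{thm-exact} and Corollary \ref{cor-cost} give the claim.

(b) In this part, constants may also depend on $s$. Put $\theta=2^{-d/s}<\frac12$. At level $k$, the set $K_s$ is covered by $\ell^{-s}$ cubes of side $\ell=\theta^k$. Each has $\sigma_s$-mass $\ell^s$, and their mutual distances are at least $(1-2\theta)\ell$. This gives $\bQ(B(y,t))\le Ct^s$.

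Let $\mu=T\sharp\bP\le w\bQ$, and suppose that $m=\mu(K_s)>0$. Then some cube $R$ of level $k$ has $\mu(R)\ge m\ell^s$. Let $R^+$ be its neighborhood of radius $(1-2\theta)\ell/2$. The set $R^+\setminus R$ misses $K_s$, so $\mu(R^+\setminus R)\le Cw\ell^d$. For large $k$, we also have $\mu(R^+)\le Cw\ell^s\le\frac12$.

Choose $\chi:\R^d\to[0,1]$ with $\chi=1$ on $R$, $\chi=0$ outside $R^+$ and $\Lip(\chi)\le C/\ell$. The function $f=\chi\circ T$ vanishes on at least half of $\cX$, and $\nabla f=0$ a.e.\ on $\{f=0\}\cup\{f=1\}$. The Sobolev--Poincar\'e inequality on the cube gives
\[
(m\ell^s)^{1-1/D}\le\|f\|_{L^{D/(D-1)}(\bP)}\le C\int_\cX|\nabla f|\,d\bP\le\frac{C\,\Lip(T)}{\ell}\,\mu(R^+\setminus R)\le Cw\,\Lip(T)\,\ell^{d-1},
\]
with the $L^\infty$ norm when $D=1$. Thus $\ell^\delta$ stays bounded as $k\to\infty$. This contradicts $\delta<0$, so $\mu(K_s)=0$.

It follows that for Lipschitz maps, the constraint $T\sharp\bP\le w\bQ$ is equivalent to $T\sharp\bP\le\lambda w\,\bU$. Comparing total masses shows that it cannot hold if $\lambda w<1$. If $\lambda w\ge1$ and $D>d$, then $W_D\bU$ is bounded, and Corollary \ref{cor-cost} applied to $\bU$ gives the stated value.
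\end{proof}

\end{document}
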